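# The Worst Rank for Low-Rank Adaptation: A Second Descent Without Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank selection for Low-Rank Adaptation (LoRA) is usually a search for the best rank. This paper asks which of the ranks that can represent the target is the worst. For empirical risk minimization under $\|B\|_F\|A\|_F\le R$, existing theory suggests that it is the largest one. In trace regression with $d\ll n\ll d^3$, the answer is instead $(s/2\sigma)\sqrt{n/d}$, where $\sigma$ is the noise level and $s$ is the part of the budget $R$ that the target does not use. The excess risk rises linearly up to this rank and then falls like $1/r$, although the training loss stays at the noise level throughout. The law holds with the same constants for all isotropic designs obeying a norm bound and a fourth-moment bound, including rank-one designs, once $n\ge d\log^6d$. For Gaussian designs the risk is determined to relative error $o(1)$ at every rank from the true one to $d$. When $n\ll d^{11/7}$, full rank has asymptotically three times the risk of the true rank, whereas the worst rank loses a factor of order $\sqrt{n/d}$. For Gaussian designs with any well-conditioned covariance, the descent occurs at all but boundedly many dyadic scales of the sample size.

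**Keywords:** Low-rank adaptation, Rank selection, Double descent, Nuclear norm, Universality

## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen matrix $W_0\in\mathbb R^{d\times d}$ by adding a product $BA$ of inner dimension $r$. Arunan J (2026) studies the empirical risk minimizer (ERM) subject to $\|B\|_F\|A\|_F\le R$. That paper argues, in trace regression, that the excess risk is $\tilde\Theta(rd/n)$ for every $r$ at or above the rank of the target, and concludes that each extra unit of rank does harm.

Two questions are left by this picture. Which over-specified rank does the most harm? And what happens beyond it?

The answers depend on a feature of the class that the earlier analysis sets aside: the constraint on the factors bounds the *nuclear* norm of $BA$. At first each surplus direction fits noise freely. Once the budget is spent, a new direction can be used only by shrinking the others. The same amount of fitted noise is then spread over more orthogonal directions, and its squared norm falls.

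### 1.1 Contributions

Let $k$ be the rank of the target $\Delta^*$, let $q=r-k$, and let $s=R-\|\Delta^*\|_*>0$.

**Theorem 1 (The worst rank).** For a broad class of isotropic designs, and simultaneously for all $r\ge k$, the excess risk is
$$\min\Big\{\frac{2\sigma^2qd}{n},\ \frac{s^2}{2q}\Big\}+o_P\big(\sqrt{d/n}\big).$$

**Theorem 2 (Depth of the descent).** For the standard Gaussian design, the risk is found to relative error $o(1)$. The descent ends at a rank of order $n^{3/10}d^{1/10}$. Full rank matches the rate of the true rank exactly when $n=O(d^{11/7})$.

**Theorem 3 (Anisotropic curvature).** For Gaussian designs with any well-conditioned covariance, the risk falls by any prescribed factor beyond rank $\asymp\sqrt{n/d}$, except at boundedly many scales of $n$.

### 1.2 Practical implications

Under a hard norm budget, a rank sweep that stops when validation loss begins to rise sees only one side of a peak. In the model analyzed here, a moderately generous rank can be worse than both the true rank and full rank by an unbounded factor. The results concern global minimizers, and no experiments on pretrained networks are reported.

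### 1.3 Techniques and novelty

The problem is non-convex, and the rank may far exceed $n/d$, where restricted isometry fails. For Theorem 1, a lower bound on the training loss is matched by a randomized competitor. This is an average of rank-one matrices drawn from the leading singular space of the noise, as in Maurey's empirical method (Pisier, 1981). The randomization removes the need to control individual singular vectors, which depend on the design. Theorem 2 matches the one-sided form of Gordon's inequality, which needs no convexity, with an explicit feasible point. Theorem 3 replaces spectral asymptotics by a pigeonhole argument.

### 1.4 Paper organization

Section 2 gives the setup, Section 3 the results, and Section 4 an example. Sections 5–7 contain the proofs. Earlier work is compared in Section 8, and limitations are listed in Section 9.

## 2 Preliminaries and Setup

### 2.1 Notation

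Singular values $\sigma_j(\cdot)$ are in decreasing order. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $G$ denotes a $d\times d$ matrix of independent standard Gaussians, and $a\ll b$ means $a/b\to0$. Constants $c,C$ may depend on the fixed parameters of the model.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. A random quantity is $o(b)$ w.o.p. if, for each $\delta>0$, its absolute value is at most $\delta b$ w.o.p.

### 2.2 Statistical setup and estimator

The data are $n$ independent copies of
$$y=\langle X,W_0+\Delta^*\rangle+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2)\ \text{independent of }X\in\mathbb R^{d\times d},$$
and the loss is $\frac12(z-y)^2$. The adaptations are those of Arunan J (2026, Definition 1):
$$\mathcal F_r=\{BA:\ B\in\mathbb R^{d\times r},\ A\in\mathbb R^{r\times d},\ \|B\|_F\|A\|_F\le R\}.$$
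Write $\mathcal H_r=\mathcal F_r-\Delta^*$ and $\mathcal XH=(\langle X_i,H\rangle)_{i\le n}$. The empirical risk at $\Delta^*+H$, minus that at $\Delta^*$, is
$$D(H)=\tfrac12Q(H)-\langle Z,H\rangle,\qquad Q(H)=\frac1n\|\mathcal XH\|_2^2,\qquad Z=\frac1n\sum_i\xi_iX_i .$$
Put $z_j=\sigma_j(Z)$. Let $\hat H_r$ be any measurable choice of minimizer of $D$ over $\mathcal H_r$. The excess risk of the ERM is $\mathcal E(r)=\frac12\mathbb E_X\langle X,\hat H_r\rangle^2$.

### 2.3 Assumptions

**Assumption 1 (Target with slack).** The numbers $\sigma>0$ and $R$, the rank $k\ge1$ of $\Delta^*$, and its nonzero singular values are fixed. The slack $s=R-\|\Delta^*\|_*$ is positive.

This is assumed throughout, as is $k\le r\le d$. Set
$$q=r-k,\qquad \tau=\sigma\sqrt{d/n},\qquad p=\frac{s}{2\tau}.$$
The regime $d\ll n\ll d^3$ is the same as $1\ll p\ll d$.

**Assumption 2 (Isotropic design).** For a fixed $K$, one has $\|X\|_F\le Kd$ almost surely and, for all $H$,
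$$\mathbb E\langle X,H\rangle^2=\|H\|_F^2,\qquad \mathbb E\langle X,H\rangle^4\le K\|H\|_F^4 .$$

Assumption 2 covers independent, centered, uniformly bounded entries of variance one. It also covers $X=ux^\top$ for independent uniform sign vectors $u,x$, with $K=9$. The prediction is then the bilinear score $u^\top(W_0+BA)x$.

### 2.4 Geometry of the LoRA class

**Lemma 1.** One has $\mathcal F_r=\{\Delta:\operatorname{rank}\Delta\le r,\ \|\Delta\|_*\le R\}$. Every $H$ with $\operatorname{rank}H\le q$ and $\|H\|_*\le s$ lies in $\mathcal H_r$. Every $H\in\mathcal H_r$ satisfies $\|H\|_*\le2R$ and
$$\|H\|_*\le\min\{\sqrt q\,\|H\|_F,\ s\}+2\sqrt k\,\|H\|_F .\tag{1}$$

*Proof.* The first claim is the usual factorization of the nuclear norm (Srebro et al., 2004): $\|BA\|_*\le\|B\|_F\|A\|_F$, with equality for balanced SVD factors. The next two follow from subadditivity.

Since $\operatorname{rank}H\le q+2k$, one has $\|H\|_*\le(\sqrt q+2\sqrt k)\|H\|_F$. Mirsky's inequality gives $\sum_j|\sigma_j(\Delta^*)-\sigma_j(H)|\le\|\Delta^*+H\|_*\le R$. Hence $\|H\|_*\le s+2\sum_{j\le k}\sigma_j(H)\le s+2\sqrt k\|H\|_F$. ∎

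### 2.5 Results used from the literature

**(T1) Moment universality** (Brailovskaya and van Handel, 2024, §2.2.2). Let $S$ be a sum of independent centered self-adjoint matrices of operator norm at most $b$. Let $\Gamma$ be centered Gaussian with the same entry covariance, and let $\overline{\rm tr}$ be the normalized trace. For every integer $\ell\ge1$,
$$\big|(\mathbb E\,\overline{\rm tr}\,S^{2\ell})^{1/2\ell}-(\mathbb E\,\overline{\rm tr}\,\Gamma^{2\ell})^{1/2\ell}\big|\le Cb\ell^2 .$$

**(T2) Matrix Bernstein** (Tropp, 2015, Chapter 6). Let $A_i$ be i.i.d. $N\times N$ matrices, $N\ge2$, with $\|A_i\|_{\rm op}\le b$ and $\|\mathbb EA_iA_i^\top\|_{\rm op},\|\mathbb EA_i^\top A_i\|_{\rm op}\le v$. Then
$$\mathbb E\Big\|\frac1n\sum_iA_i-\mathbb EA_1\Big\|_{\rm op}\le C\Big(\sqrt{\frac{v\log N}n}+\frac{b\log N}n\Big).$$

**(T3) Rigidity** (a consequence of Bloemendal et al., 2014, Theorem 2.10). Define $\gamma_j$ by $\pi^{-1}\int_{\gamma_j}^2\sqrt{4-x^2}\,dx=j/d$. Then w.o.p. $|\sigma_j(G)/\sqrt d-\gamma_j|\le d^{-3/5}$ for all $j\le d/2$.

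**(T4) Gordon's comparison** (in the form of Thrampoulidis et al., 2015). Let the $X_i$ be standard Gaussian, let $\xi\in\mathbb R^n$ be fixed, and let $\mathcal B$ be compact. For $g\sim\mathcal N(0,I_n)$ independent of $G$ and any real $u$,
$$\mathbb P\Big(\min_{H\in\mathcal B}\|\xi-\mathcal XH\|_2<u\Big)\le2\,\mathbb P\Big(\min_{H\in\mathcal B}\big\{\big\|\xi-\|H\|_F\,g\big\|_2-\langle G,H\rangle\big\}\le u\Big).$$

**(T5) Matrix deviation** (Liaw et al., 2017). Let $A$ be a standard Gaussian matrix with $n$ rows, and let $T$ be a symmetric set of Gaussian width $w$ and Euclidean radius $b$. With probability at least $1-2e^{-u^2}$, all $x\in T$ satisfy $\big|\|Ax\|_2-\sqrt n\|x\|_2\big|\le C(w+ub)$.

## 3 Main Results

### 3.1 The worst rank

**Theorem 1.** Let Assumption 2 hold, and let $d\to\infty$ with $d\log^6d\le n\ll d^3$. Then
$$\max_{k\le r\le d}\Big|\frac{\mathcal E(r)}{s\tau}-\min\Big\{\frac qp,\frac pq\Big\}\Big|\ \xrightarrow{\ \mathbb P\ }\ 0,\tag{2}$$
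where $p/0=\infty$. The gap between excess test loss and excess training loss satisfies
$$\max_{k\le r\le d}\Big|\frac{\mathcal E(r)-D(\hat H_r)}{2s\tau}-\min\Big\{\frac qp,1\Big\}\Big|\ \xrightarrow{\ \mathbb P\ }\ 0.\tag{3}$$

Since $k\ll p\ll d$, the following is immediate.

**Corollary 1.** Every maximizer $r_{\rm worst}$ of $\mathcal E$ over $k\le r\le d$ satisfies
$$r_{\rm worst}=(1+o_P(1))\frac{s}{2\sigma}\sqrt{\frac nd},\qquad \mathcal E(r_{\rm worst})=(1+o_P(1))\,s\sigma\sqrt{\frac dn}.$$
The training loss is $\sigma^2/2+o_P(1)$ uniformly over these ranks.

**Remark 1 (Why the risk falls).** By (3), the generalization gap stops growing at $q=p$. The training loss keeps falling, because the classes are nested. Beyond the peak, each gain in training loss is therefore passed on to the test loss, to leading order. Interpolation plays no part: the worst rank has $O(\sqrt{nd})=o(n)$ parameters, and the descent persists when $n\gg d^2$.

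### 3.2 Depth of the descent

Define
$$p_\infty=(5p)^{3/5}\Big(\frac{4d}{3\pi}\Big)^{2/5},\qquad \bar q=\min\{q,p_\infty\},$$
so that $p\ll p_\infty\ll d$ when $d\ll n\ll d^3$. Let
$$\bar{\mathcal E}(r)=\begin{cases}(k+2q)\,\tau^2,& q\le p,\\[4pt] 3k\tau^2+\dfrac{s^2}{2\bar q}\Big[1+\dfrac37\Big(\dfrac{\bar q}{p_\infty}\Big)^{10/3}\Big],& q>p.\end{cases}\tag{4}$$

**Theorem 2.** Let $X$ be standard Gaussian, and let $d\to\infty$ with $d\ll n\ll d^3$. Then $\max_{k\le r\le d}|\mathcal E(r)/\bar{\mathcal E}(r)-1|=o(1)$ w.o.p. Moreover, $\mathbb E\,\mathcal E(r)/\bar{\mathcal E}(r)\to1$ uniformly in $r$.

In particular, (2) also holds for the Gaussian design, with no logarithmic condition on $n$. The second line of (4) decreases strictly until $q=p_\infty$ and is constant afterwards. Evaluating (4) at both ends gives the next statement.

**Corollary 2 (The price of full rank).** In the setting of Theorem 2,
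$$\frac{\mathbb E\,\mathcal E(d)}{\mathbb E\,\mathcal E(k)}=(1+o(1))\Big(3+\frac{5s^2}{7k\tau^2p_\infty}\Big),\qquad \frac{s^2}{\tau^2p_\infty}\asymp\Big(\frac n{d^{11/7}}\Big)^{7/10}.$$
The ratio is bounded if and only if $n=O(d^{11/7})$, and it tends to $3$ if and only if $n\ll d^{11/7}$.

Below this threshold, any fixed radius $R>\|\Delta^*\|_*$ gives the fast rate at full rank, with no knowledge of $k$ or $\sigma$.

**Remark 2 (Comparison with Arunan J, 2026).** The order $rd/n$ asserted in Theorem 3 of that paper is correct here for $r=O(\sqrt{n/d})$ and fails beyond. Its lower bound is argued for a truncated SVD that ignores the norm constraint. Its worked example replaces the constraint by a Frobenius ball, which by Lemma 1 is a different class.

### 3.3 Anisotropic curvature

For a linear model, the quadratic-growth assumption of that paper says that the design covariance is well conditioned. With Gaussian inputs this is enough for a second descent at most sample sizes.

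**Theorem 3.** Fix $\kappa\ge1$. There is $c>0$, and for each $\varepsilon>0$ there is $L<\infty$, with the following property. Let $\operatorname{vec}X\sim\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, in any dimension $d$. For every $n$ with $L\le p\le d/L$, outside at most $L$ intervals of the form $[N,4N]$, with probability at least $1-Le^{-d/L}$,
$$\mathcal E(k+\lceil p\rceil)\ge c\,\tau\qquad\text{and}\qquad\max_{Lp\le r\le d}\mathcal E(r)\le\varepsilon\,\tau .$$
The intervals may depend on $d$ and $\Sigma$. The constants $c$ and $L$ do not.

## 4 Worked Example: $n=d^{3/2}$

Take the standard Gaussian design with $\sigma=s=k=1$. Then $\tau=d^{-1/4}$, $p=\frac12d^{1/4}$ and $p_\infty\asymp d^{11/20}$. Theorem 2 gives the following leading terms.

| Rank $r$ | Excess risk | Position |
|---|---|---|
| $1$ | $d^{-1/2}$ | true rank |
| $d^{1/8}$ | $2d^{-3/8}$ | rising |
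| $\frac12d^{1/4}$ | $d^{-1/4}$ | worst rank |
| $\frac14d^{3/8}$ | $2d^{-3/8}$ | falling |
| $d^{1/2}$ | $\frac72d^{-1/2}$ | $rd=n$ |
| $d$ | $3d^{-1/2}$ | full rank |

The second and fourth rows illustrate the symmetry $q\mapsto p^2/q$ of (2).

**Sanity checks.** At $r=k$, formula (4) agrees with the parametric value $\sigma^2k(2d-k)/(2n)$. The factor $3$ agrees with the ratio between soft thresholding at the noise edge and oracle truncation in matrix denoising with strong signals (Gavish and Donoho, 2014). Finally, suppose $n\gg d^3$. Then $D(H)\le0$ forces $\|H\|_F=O_P(d/\sqrt n)$ and hence $\|H\|_*=o_P(1)$. The budget is inactive at every rank, so the exponent $3$ in the theorems cannot be raised.

## 5 Proof of Theorem 1: The Worst Rank

Fix $\varepsilon\in(0,\frac12)$. The first three steps control the noise, bound the loss from below, and build a competitor. The fourth compares the two bounds.

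### 5.1 Step 1: Spectrum of the noise

**Lemma 2.** There is $c_\varepsilon\in(0,1)$ such that, with $m=\lceil c_\varepsilon d\rceil$ and probability tending to one,
$$(2-\varepsilon)\tau\le z_m\le z_1\le(2+\varepsilon)\tau .$$
For independent signs $\zeta_i$, one also has $\mathbb E\|n^{-1}\sum_i\zeta_iX_i\|_{\rm op}=O(\tau)$.

*Proof.* Let $\zeta_i$ be any i.i.d. symmetric variables of variance one, independent of the design, with $|\zeta_i|\le3\sqrt{\log n}$. Put
$$S=\sum_iS_i,\qquad S_i=\frac{\zeta_i}{\sqrt{nd}}\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix}.$$
Then $\|S_i\|_{\rm op}=O(\log^{-5/2}d)$. By isotropy, the Gaussian model of $S$ is the same block matrix built from $G/\sqrt d$.

Apply (T1) with $\ell=\lceil\log^{6/5}d\rceil$. Since $(\mathbb E\|G\|_{\rm op}^{2\ell})^{1/2\ell}\le2\sqrt d+C\sqrt\ell$ and $(2d)^{1/2\ell}\to1$,
$$(\mathbb E\|S\|_{\rm op}^{2\ell})^{1/2\ell}\le2+o(1).$$
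This proves the claim about signs. By Markov's inequality it also gives $\|S\|_{\rm op}\le2+o_P(1)$.

The spectrum of $S$ is symmetric, so (T1) with fixed $\ell$ shows that its expected spectral distribution converges to the semicircle law. For convergence in probability, fix a nonreal $w$ and set $\mathcal G=(w-S)^{-1}$ and $\mathcal G_i=(w-S+S_i)^{-1}$. Then
$$\operatorname{tr}\mathcal G-\operatorname{tr}\mathcal G_i=\operatorname{tr}(\mathcal G_i^2S_i)+\operatorname{tr}(\mathcal G_iS_i\mathcal GS_i\mathcal G_i).$$
By independence and isotropy, the first term has second moment at most $C\,\mathbb E\|\mathcal G_i^2\|_F^2/(nd)\le C_w/n$. The second has modulus at most $C_w\|S_i\|_F^2\le C_w\zeta_i^2d/n$. The Efron–Stein inequality gives
$$\operatorname{Var}(\overline{\rm tr}\,\mathcal G)\le C_w(d^{-2}+n^{-1}\log n)\to0 .$$
So the semicircle law holds in probability, and a fixed positive fraction of the eigenvalues exceed $2-\varepsilon/2$.

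Finally, let $\zeta_i$ be $\xi_i\mathbf 1\{|\xi_i|\le2\sigma\sqrt{\log n}\}$ divided by its standard deviation. With probability at least $1-2/n$, the matrix $Z$ is $(1+o(1))\tau$ times the upper right block of $S$. ∎

### 5.2 Step 2: Lower isometry on the nuclear ball

**Lemma 3.** With probability tending to one, $Q(H)\ge(1-\varepsilon)\|H\|_F^2-\tau^{3/2}$ whenever $\|H\|_*\le2R$.

*Proof.* The claim is trivial if $\|H\|_F\le\tau^{3/4}$. By homogeneity it suffices to show that $Q\ge1-\varepsilon$ on
$$T=\{H:\|H\|_F=1,\ \|H\|_*\le2R\tau^{-3/4}\}.$$
Let $\phi(t)=\min\{t^2,b^2\}$ with $b^2=2K/\varepsilon$. Since $\phi(t)\ge t^2-t^4/b^2$, one has $\mathbb E\phi(\langle X,H\rangle)\ge1-\varepsilon/2$ on $T$. The function $\phi$ is $2b$-Lipschitz and vanishes at $0$. Symmetrization, contraction and Lemma 2 give
$$\mathbb E\sup_{H\in T}\Big|\frac1n\sum_i\phi(\langle X_i,H\rangle)-\mathbb E\phi(\langle X,H\rangle)\Big|\le Cb\,\tau^{-3/4}\cdot\tau\to0 .$$
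Since $t^2\ge\phi(t)$, Markov's inequality finishes the proof. ∎

### 5.3 Step 3: A randomized competitor

**Lemma 4.** With probability tending to one, for every $q\ge1$ there is a matrix $M_q$ with
$$\operatorname{rank}M_q\le q,\quad\|M_q\|_*\le1,\quad\langle Z,M_q\rangle\ge(2-\varepsilon)\tau,\quad Q(M_q)\le\frac{1+\varepsilon}q+\varepsilon\tau .$$

*Proof.* Let $U,V\in\mathbb R^{d\times m}$ hold the leading singular vectors of $Z$, with $m$ from Lemma 2, and put $W=UV^\top$. Draw $w$ uniformly from the unit sphere of $\mathbb R^m$ and set $T=Uww^\top V^\top$. Then $T$ has rank one, $\|T\|_*=1$, $\langle Z,T\rangle\ge z_m$ and $\mathbb E_wT=W/m$.

The average $M$ of $q$ independent draws of $T$ therefore has the first three properties, and
$$\mathbb E_wQ(M)\le\frac{Q(W)}{m^2}+\frac{\mathbb E_wQ(T)}q .\tag{5}$$
Neither $Q(W)$ nor $\mathbb E_wQ(T)$ depends on $q$.

*First term.* Apply (T2) to $\operatorname{vec}X_i(\operatorname{vec}X_i)^\top$, with $b=v=K^2d^2$. The quadratic form $Q$ has operator norm $O_P(1+d^2\log d/n)$. Since $\|W\|_F^2=m\asymp d$,
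$$Q(W)/m^2=O_P(d^{-1}+\tau^2\log d)=o_P(\tau).\tag{6}$$

*Second term.* With $J_i=U^\top X_iV$, the fourth moments of the sphere give
$$\mathbb E_w\langle X_i,T\rangle^2=\frac{(\operatorname{tr}J_i)^2+\|J_i\|_F^2+\operatorname{tr}(J_i^2)}{m(m+2)}.$$
Here $\operatorname{tr}J_i=\langle X_i,W\rangle$, and
$$\|J_i\|_F^2=\langle UU^\top,X_iVV^\top X_i^\top\rangle,\qquad\operatorname{tr}(J_i^2)=\langle W,X_iW^\top X_i\rangle .$$
These are the bilinear forms of $X_i\otimes X_i$ and $X_i\otimes X_i^\top$, evaluated at matrices of Frobenius norm $\sqrt m$.

Both Kronecker products satisfy (T2) with $b=K^2d^2$ and $v=K^2d^3$. Indeed, one factor of the square is bounded by $K^2d^2I$, and the other has mean $\mathbb EXX^\top=\mathbb EX^\top X=dI$. Their sample means therefore differ from their expectations, in operator norm, by
$$O_P\big(\sqrt{d^3\log d/n}+d^2\log d/n\big)=o_P(d).$$
For deterministic $U,V$, isotropy gives $\mathbb E\|J_i\|_F^2=m^2$ and $\mathbb E\operatorname{tr}(J_i^2)=m$. The deviation bound is uniform in $U,V$, so it applies to the data-dependent choice:
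$$\mathbb E_wQ(T)=\frac{Q(W)+m^2+m+o_P(dm)}{m(m+2)}=1+o_P(1).$$
Substitute this and (6) into (5), and take a realization $M_q$ with $Q(M_q)\le\mathbb E_wQ(M)$. ∎

### 5.4 Step 4: Reduction to one variable

Work on the events of Lemmas 2–4, with $d$ large. The constants below do not depend on $r$ or $\varepsilon$. Put $x=\|\hat H_r\|_F$, so that $\mathcal E(r)=x^2/2$.

Since $D(\hat H_r)\le D(0)=0$, Lemma 3 gives $(1-\varepsilon)x^2\le\tau^{3/2}+4Rz_1$. Thus $x^2\le C\tau$. Define
$$\varphi(t)=\tfrac12t^2-2\tau\min\{\sqrt q\,t,\ s\}.$$
This function is $1$-strongly convex. Its minimizer is $x_0=\min\{2\tau\sqrt q,\ s/\sqrt q\}$, and $x_0^2\le2s\tau$. By (1) and Lemmas 2 and 3,
$$D(\hat H_r)\ge\varphi(x)-C\varepsilon\tau .$$
The matrix $H_0=\sqrt q\,x_0M_q$, taken to be $0$ if $q=0$, is feasible by Lemma 1. By Lemma 4,
$$D(\hat H_r)\le D(H_0)\le\varphi(x_0)+C\varepsilon\tau .$$
Strong convexity now gives $(x-x_0)^2\le C\varepsilon\tau$. Hence, for all $r$ at once,
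$$|\mathcal E(r)-\tfrac12x_0^2|\le C\sqrt\varepsilon\,\tau,\qquad|D(\hat H_r)-\varphi(x_0)|\le C\varepsilon\tau .$$
Finally, $\frac12x_0^2=s\tau\min\{q/p,p/q\}$ and $\frac12x_0^2-\varphi(x_0)=2s\tau\min\{q/p,1\}$. As $\varepsilon$ was arbitrary, (2) and (3) follow. ∎

## 6 Proof of Theorem 2: Depth of the Descent

It suffices to prove the w.o.p. estimate along an arbitrary sequence $r=r(d)$. Applying it to the rank with the largest failure probability and taking a union bound gives the simultaneous statement. The statement in expectation then follows from $\mathcal E(r)\le2R^2$ and $\bar{\mathcal E}(r)\ge\tau^2\gg d^{-2}$.

Write $\rho=\rho(\tau)=2\bar{\mathcal E}(r)$, and note that $2\tau^2\le\rho\le C\tau$. All estimates on random quantities in this section hold w.o.p.

### 6.1 Step 1: The denoising problem

**Lemma 5.** Let $\tau$ be any sequence with $d^{-1}\ll\tau\ll1$, and let $Y=\Delta^*+Z$ with $Z=\tau G/\sqrt d$. There is a point $\Delta^*+H$ of $\mathcal F_r$ nearest to $Y$ in Frobenius norm with $\|H\|_F^2=(1+o(1))\rho(\tau)$.

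*Proof.* Let $Y=\sum_jy_ju_jv_j^\top$ be an SVD. By von Neumann's trace inequality, a nearest point is obtained by projecting $(y_1,\dots,y_r)$ onto $\{h\ge0:\sum h_j\le R\}$. It equals $\sum_{j\le r}(y_j-\lambda)_+u_jv_j^\top$ for some $\lambda\ge0$, and its nuclear norm is $R$ if $\lambda>0$.

If $\lambda>z_1$, Weyl's inequality would bound this nuclear norm by $\|\Delta^*\|_*<R$. Hence $\lambda\le z_1\le3\tau$. Put $h_j=(y_{k+j}-\lambda)_+$ for $1\le j\le q$. Since $y_j=\sigma_j(\Delta^*)+O(\tau)$,
$$\sum_jh_j\le s+O(\tau),\qquad\text{and}\qquad\sum_jh_j=s+O(\tau)\ \text{ if }\lambda>0 .\tag{7}$$

*The signal directions.* Decompose $H=E-\lambda P+N$, where
$$E=\sum_{j\le k}y_ju_jv_j^\top-\Delta^*,\qquad P=\sum_{j\le k}u_jv_j^\top,\qquad N=\sum_{j\le q}h_ju_{k+j}v_{k+j}^\top .$$
Let $\Pi_1,\Pi_2$ project onto the column and row spaces of $\Delta^*$, and $\hat\Pi_1,\hat\Pi_2$ onto those of $P$. Wedin's theorem gives $\|\hat\Pi_i-\Pi_i\|_F=O(\tau)$, so $\|\hat\Pi_1^\perp\Delta^*\hat\Pi_2^\perp\|_F=O(\tau^2)$. Therefore, in Frobenius norm,
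$$E=Z-\hat\Pi_1^\perp Y\hat\Pi_2^\perp=\Pi_1Z+Z\Pi_2-\Pi_1Z\Pi_2+O(\tau^2).$$
The main term is the projection of $Z$ onto a fixed subspace of dimension $k(2d-k)$. Thus $\|E\|_F^2=(2k+o(1))\tau^2$.

Next, $\hat\Pi_1E\hat\Pi_2=\hat\Pi_1Z\hat\Pi_2=\Pi_1Z\Pi_2+O(\tau^2)=o(\tau)$, so $\langle E,P\rangle=o(\tau)$. Also $\langle P,N\rangle=0$ and $\langle E,N\rangle=-\langle\Delta^*,N\rangle=O(\tau^2\|N\|_F)$. Altogether,
$$\|H\|_F^2=(1+o(1))\Big(2k\tau^2+k\lambda^2+\sum_jh_j^2\Big).\tag{8}$$

*The noise directions.* Interlacing gives $z_{j+2k}\le y_{k+j}\le z_j$. Expanding the integral in (T3) gives $2-\gamma_j\sim(3\pi j/4d)^{2/3}$ for $j=o(d)$. The rigidity error $\tau d^{-3/5}$ is $o(1/p_\infty)$, because $1/p_\infty\asymp\tau(p_\infty/d)^{2/3}\ge c\tau d^{-2/5}$. By the definition of $p_\infty$, uniformly in $j\le2p_\infty$,
$$y_{k+j}=2\tau-\frac{5s}{2p_\infty}\Big[\Big(\frac j{p_\infty}\Big)^{2/3}+o(1)\Big]=(2+o(1))\tau .\tag{9}$$
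By passing to subsequences it is enough to treat four cases.

*(i) $q\le p/2$.* Here $\sum h_j\le3q\tau\le3s/4$, so $\lambda=0$ by (7). Then (8) and (9) give $(1+o(1))(2k+4q)\tau^2$.

*(ii) $p/2<q=O(p)$.* The $h_j$ differ from one another by $o(\tau)$, and by (7) their sum is $\min\{2q\tau,s\}+o(1)$. So $\sum h_j^2=(1+o(1))\min\{4q\tau^2,s^2/q\}$. This has order $\tau$ and dominates the other terms of (8) and of $\rho$.

*(iii) $q/p\to\infty$, $q\le2p_\infty$ and $q/p_\infty\to\beta\in[0,2]$.* Now (7) and (9) force $\lambda>0$. With $\alpha=q(2\tau-\lambda)/s$, uniformly in $j\le q$,
$$\frac{qh_j}s=\Big(\alpha-\tfrac52\beta^{5/3}(j/q)^{2/3}\Big)_++o(1).$$
These numbers have average $1+o(1)$. So $\alpha$ converges to the unique root $\alpha_0$ of $\int_0^1(\alpha_0-\frac52\beta^{5/3}u^{2/3})_+\,du=1$. In particular, $\lambda=(2+o(1))\tau$. Using $\int_0^1u^{2/3}du=\frac35$ and $\int_0^1u^{4/3}du=\frac37$, one finds
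$$\alpha_0=\begin{cases}1+\frac32\beta^{5/3},&\beta\le1,\\ \frac52\beta,&\beta>1,\end{cases}\qquad\quad\frac q{s^2}\sum_jh_j^2\to\begin{cases}1+\frac37\beta^{10/3},&\beta\le1,\\ \frac{10}7\beta,&\beta>1.\end{cases}$$
Substitution in (8) gives $(1+o(1))\rho$.

*(iv) $q>2p_\infty$.* Apply case (iii) at $q_0=\lfloor2p_\infty\rfloor$. Since $\alpha_0=5<\frac52\cdot2^{5/3}$, one has $y_{k+q_0}<\lambda$. The same $\lambda$ and the same matrix therefore solve the problem at every larger rank, and $\rho$ is unchanged. ∎

### 6.2 Step 2: Near-minimizers have the right norm

Let $\nu$ be any deterministic sequence with $|\nu^2/(n\sigma^2)-1|\le n^{-1/4}$. For $a>0$ put
$$F_a(H)=\frac a2\|H\|_F^2-\frac\nu n\langle G,H\rangle .$$
Minimizing $F_a$ over $\mathcal H_r$ is the problem of Lemma 5 at noise level $(1+o(1))\tau/a$. Call the minimizer given there $H_a$. Fix $\varepsilon\in(0,1)$ and define the compact set
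$$\mathcal B=\{H\in\mathcal H_r:\ |\|H\|_F^2-\rho|\ge\varepsilon\rho\}.$$

**Lemma 6.** There are a constant $c_0>0$ and deterministic numbers $v\le0$ such that $F_1(H_1)=v+o(\rho)$ and
$$F_1(H)\ge v+c_0(\|H\|_F^2+\rho)\qquad\text{for all }H\in\mathcal B .$$

*Proof.* For fixed $q$ and $d$, the function $\rho(\tau)$ is piecewise a nonnegative combination of $1$, $\tau^{3/5}$ and $\tau^2$. It is continuous at $q=p_\infty$, and its jump at $q=p$ is a factor $1+o(1)$. Multiplying $\tau$ by a bounded factor $t\ge1$ therefore changes $\rho$ by a factor of at most $t^2+o(1)$. By Lemma 5 there is a fixed $\eta>0$ with
$$|\|H_a\|_F^2-\rho|\le\varepsilon\rho/2\qquad\text{for }a\in\{1-\eta,1,1+\eta\}.$$
From $F_a(H)\ge F_a(H_a)$ and $F_1(H_a)\ge F_1(H_1)$,
$$F_1(H)\ge F_1(H_1)+\frac{1-a}2\big(\|H\|_F^2-\|H_a\|_F^2\big).$$
For $H\in\mathcal B$, take $a=1-\eta$ if $\|H\|_F^2>\rho$, and $a=1+\eta$ otherwise. This gives
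$$F_1(H)-F_1(H_1)\ge\frac\eta4\,|\|H\|_F^2-\rho|\ge\frac{\eta\varepsilon}{12}(\|H\|_F^2+\rho).$$
The quantity $\min\{F_1(H):H\in\mathcal H_r,\ \|H\|_F^2\le2\rho\}$ is nonpositive and equals $F_1(H_1)$ w.o.p. It is Lipschitz in $G$ with constant $\sqrt{2\rho}\,\nu/n=O(\rho/\sqrt d)$. Let $v$ be its mean. Gaussian concentration gives $F_1(H_1)=v+o(\rho)$, and $c_0=\eta\varepsilon/24$ works. ∎

### 6.3 Step 3: Transfer to regression

Condition on the noise vector $\xi$ and put $\nu=\|\xi\|_2$. The condition on $\nu$ in Step 2 holds w.o.p. The estimates below hold along every sequence satisfying it, and hence uniformly. The ERM minimizes
$$\Psi(H)=\frac\nu n\big(\|\xi-\mathcal XH\|_2-\nu\big)$$
over $\mathcal H_r$.

*A good feasible point.* The matrix $G_0=\nu^{-1}\sum_i\xi_iX_i$ is standard Gaussian. Form $H_1$ from $G_0$. The component of $\mathcal XH_1$ along $\xi$ is $b=\langle G_0,H_1\rangle$, and $|b|\le2R\|G_0\|_{\rm op}=o(\nu)$.

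The part of $\mathcal X$ orthogonal to $\xi$ is independent of $G_0$. So the rest of $\mathcal XH_1$ has squared length $\|H_1\|_F^2\,\chi^2_{n-1}$, and
$$\|\xi-\mathcal XH_1\|_2\le\nu-b+\frac{\|H_1\|_F^2\,\chi_{n-1}^2}{2(\nu-b)}.$$
It follows that
$$\Psi(H_1)\le F_1(H_1)+o(\rho)=v+o(\rho).\tag{10}$$

*A lower bound on $\mathcal B$.* By (T4), it suffices to bound from below
$$\Psi'(H)=\frac\nu n\big(\|\xi-tg\|_2-\nu-\langle G,H\rangle\big),\qquad t=\|H\|_F\le2R .$$
Write $g=g_1\xi/\nu+g_\perp$ with $g_\perp\perp\xi$. Then $|g_1|\le\log d$ and $\|g_\perp\|_2^2=(1+o(1))n$. Since $\|\xi-tg\|_2\ge(\nu^2+t^2\|g_\perp\|_2^2)^{1/2}-t|g_1|$, uniformly in $H$,
$$\Psi'(H)\ge\frac{(1-o(1))\,t^2}{1+\sqrt{1+t^2/\sigma^2}}-\frac\nu n\langle G,H\rangle-o(t\tau).$$
If $t\le\tau^{1/3}$, the right side is at least $F_1(H)-o(t^2+\rho)$. On $\mathcal B$ this exceeds $v+c_0\rho/2$ by Lemma 6.

If $t>\tau^{1/3}$, use $(\nu/n)|\langle G,H\rangle|\le C\tau$. The right side is then at least $c\tau^{2/3}-C\tau$. This also exceeds $v+c_0\rho/2$, because $v\le0$ and $\rho\le C\tau$.

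Hence $\min_{\mathcal B}\Psi\ge v+c_0\rho/2$ w.o.p. By (10), no minimizer of $\Psi$ lies in $\mathcal B$. As $\varepsilon$ was arbitrary, $\|\hat H_r\|_F^2=(1+o(1))\rho$. ∎

## 7 Proof of Theorem 3: Anisotropic Curvature

Let $\eta=2^{-b}$, where the integer $b\ge1$ is chosen at the end. The constants $c,C$ do not depend on $\eta$. Take $L$ large in terms of $\eta$. Then $p\ge L$ ensures that $n\ge d$, that $\tau\le\eta$, and that $\tau$ is smaller than any constant required below.

**A good event.** Put $\mu_j=\mathbb E\sigma_j(X)/\sqrt d$. This sequence is nonincreasing and does not depend on $n$. The matrix $\sqrt\kappa\,G$ has the law of $X$ plus an independent centered Gaussian matrix, so Jensen's inequality gives $\mu_1\le2\sqrt\kappa$.

Given the noise vector $\xi$, the matrix $Z$ has the law of $\|\xi\|_2X/n$. Gaussian concentration shows that
$$\max_j|z_j-\tau\mu_j|\le\eta\tau,\qquad\|Z\|_F^2\ge d\tau^2/(2\kappa).$$
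Apply (T5) to $\Sigma^{1/2}\{\operatorname{vec}H:\|H\|_*\le2R\}$ with $u=\sqrt d$. This set has width $O(\sqrt d)$ and bounded radius, so
$$\frac{\|H\|_F^2}{2\kappa}-C\tau^2\le Q(H)\le2\kappa\|H\|_F^2+C\tau^2\qquad\text{whenever }\|H\|_*\le2R .\tag{11}$$
These events hold together with probability at least $1-Le^{-d/L}$.

**The peak.** Let $q=\lceil p\rceil$, and let $Z_q$ be the rank-$q$ truncation of $Z$. Then $\|Z_q\|_*\le qz_1\le C$ and $\|Z_q\|_F^2\ge(q/d)\|Z\|_F^2\ge c\tau$. For a small constant $a$, the matrix $aZ_q$ is feasible, and (11) gives
$$D(\hat H_r)\le-(a-\kappa a^2)\|Z_q\|_F^2+C\tau^2\le-c\tau .$$
On the other hand, $D(\hat H_r)\ge-z_1\sqrt{q+2k}\,\|\hat H_r\|_F\ge-C\sqrt\tau\,\|\hat H_r\|_F$. Hence $\mathcal E(k+\lceil p\rceil)\ge c\tau$.

**The exceptional scales.** Call an integer $i\in[b,\log_2d-b]$ exceptional if $\mu_{2^{i-b}}-\mu_{2^{i+b}}>\eta$. These differences sum to at most $2b\mu_1$ by telescoping. So at most $4b\sqrt\kappa/\eta$ integers are exceptional. Exclude every $n$ for which $\lfloor\log_2p\rfloor$ is exceptional. Each exceptional integer removes one interval $[N,4N)$.

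**The descent.** For a remaining $n$, put $i=\lfloor\log_2p\rfloor$, $j=2^{i-b}$ and $m=2^{i+b}$. Then
$$1\le j\le\eta p,\qquad m\ge p/(2\eta),\qquad k+m\le Lp,\qquad z_j-z_m\le3\eta\tau .$$
Let $r\ge Lp$, and let $u_l,v_l$ be the singular vectors of $Z$. The matrix $\frac sm\sum_{l\le m}u_lv_l^\top$ is feasible, so
$$D(\hat H_r)\le-sz_m+\kappa s^2/m+C\tau^2\le-sz_m+C\eta\tau .$$
Put $x=\|\hat H_r\|_F$. Von Neumann's inequality and (1) give
$$\langle Z,\hat H_r\rangle\le z_j\|\hat H_r\|_*+z_1\sqrt j\,x\le sz_j+z_1(2\sqrt k+\sqrt j)\,x\le sz_j+C\sqrt{\eta\tau}\,x .$$
Together with (11), these bounds give $x^2/(4\kappa)\le C\sqrt{\eta\tau}\,x+C\eta\tau$. Thus $\mathcal E(r)\le C\eta\tau$. Choose $\eta$ with $C\eta\le\varepsilon$. ∎

## 8 Related Work

### 8.1 Rank selection and double descent

Classical double descent peaks at interpolation (Belkin et al., 2019). Ma (2026) observes a second descent in the LoRA rank experimentally, with the risk climbing as the adapter becomes able to fit noisy labels.

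The closest theoretical work is Girardin et al. (2026), on rank-constrained, trace-penalized regression for quadratic networks. For weak penalties they predict a linear rise in the width followed by an inverse-width decay. Their peak lies at interpolation, at width of order $n/d$, and their decay requires $n\ll d^2$. The derivation is a replica-symmetric calculation, whose proof they leave open because of the non-convex rank constraint. The peak found here is caused by the norm budget, lies at order $\sqrt{n/d}$, and persists for $n\ll d^3$. It is proved for global minimizers and for non-Gaussian designs. Their prediction at interpolation is not settled here.

Larger constraint sets are known to be capable of having fewer degrees of freedom (Kaufman and Rosset, 2014) or smaller risk (Al-Ghattas, 2026). Li and Sonthalia (2023) exhibit under-parameterized double descent in linear least squares. These works do not concern a joint rank and norm constraint.

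### 8.2 Low-rank estimation

Fast rates for nuclear-norm methods tuned to the noise level are due to Negahban and Wainwright (2011) and Candès and Plan (2011), among others. Chatterjee (2014) showed that the constrained Lasso with an oversized radius has a slow rate. Corollary 2 shows that the matrix problem behaves differently up to $n\asymp d^{11/7}$, because many singular values of the noise lie near the largest one. Defilippis et al. (2025) predict a related effect for under-regularized, full-width quadratic networks, by a heuristic extension of state evolution. Their exponent $2/5$ comes from the same square-root spectral edge that determines $p_\infty$.

### 8.3 Proof methods

The truncation in Lemma 3 is a standard device in the spirit of Mendelson (2015). The link between constrained regression and denoising through Gordon's inequality is developed for convex sets by Oymak et al. (2013). Section 6 follows that strategy, with Lemma 6 supplying the stability that convexity would otherwise give.

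## 9 Discussion and Open Questions

### 9.1 Limitations

All results are for squared loss, a predictor linear in $\Delta$, and a target with fixed spectrum. They say nothing about which minimizer an algorithm finds.

The hard constraint matters. Under a fixed weight decay, the threshold $\lambda$ in the denoising problem would not depend on $r$, and $\sum_jh_j^2$ would be nondecreasing in the rank. A norm budget and a fixed penalty should therefore not be treated as interchangeable in a rank sweep.

### 9.2 Open questions

1. Are the exceptional scales in Theorem 3 necessary?
2. Does (4), and with it the threshold $d^{11/7}$, hold for rank-one designs?
3. Does the worst rank obey the same law under cross-entropy loss, or with a non-linear frozen network?
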